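# The Price of Convexity in Sequential Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** A processing pipeline can be trained with a convex upper bound on its loss or, as in the catenary support vector machine, with a tighter non-convex one. We ask how loose a convex bound has to be. For every assignment of features to stages, the answer is exactly the number of sequences of stages in which each stage lacks a feature seen by its predecessor. For $S$ stages this number ranges from $S+1$ to $2^S$, and a simple hinge loss attains it. Under two conditions on the features, a second count gives the best approximation ratio of any convex surrogate. When the stages see disjoint features, this ratio is $2^{S-1}$, and for $S\ge3$ improving on it is NP-hard.

## 1 Introduction

Many decisions are made in stages, and the stages often see different things. An inspection station on a production line reads its own instruments. A patient is passed between specialists who keep separate records. A video monitor stores only its last few frames. In each case, a stage must decide whether to stop without knowing everything that earlier stages knew.

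Shelton et al. [1] train such pipelines by minimizing a convex upper bound on the loss. Kan and Shelton [2] suspect that this bound is too loose. Their catenary support vector machine (catSVM) replaces it with a ramp bound, which is exact whenever every classifier has margin one. In exchange, training becomes non-convex.

This leaves open whether the looseness belongs to one particular bound or to convexity itself. In this paper, we determine the part that is unavoidable. It depends only on which stages have *forgotten* something that an earlier stage saw. We present the *forgetful hinge loss* and show that it is the tightest convex bound in the worst case. For broad classes of pipelines, we also show that its approximation ratio is optimal among convex surrogates and among polynomial-time algorithms.

## 2 Related Work

The closest convex methods are chained boosting [1], which bounds a conjunction by a product of exponentials, and the linear program of Wang et al. [3], which rewrites the loss as a maximum of sums and then applies hinges. Our lower bounds apply to both, and to every other convex construction. When nothing is forgotten, our loss has the form of the multicategory hinge loss of Lee et al. [4].

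Recent work asks whether multi-stage surrogates are consistent. Laha et al. [5] rule out certain smooth convex losses for treatment regimes. Liu et al. [6] give a consistent non-convex loss for cascades. Their calibration constant is exponential in the number of stages, but it multiplies an excess risk that training can remove. Our factors remain at the exact minimizer. Also, in both papers the sequential decisions see the whole history. We know of no earlier tight result for general assignments of features to stages.

The role of memory is familiar from game theory. Perfect recall permits an exact linear program, while imperfect recall makes optimization NP-hard [7]. The ratio of one that we obtain for nested features is a version of the first fact.

We borrow several techniques. Our hinges are linear relaxations of Horn clauses, for which geometrically spaced thresholds and doubling constructions appear in Zwick [8] and Guruswami and Zhou [9]. Rounding up every positive variable of an optimal solution is in the spirit of Hochbaum [10]. Our lower bounds compare symmetric with asymmetric solutions, as in the symmetry gap method [11,12], and they handle overlapping features by additive secret sharing [13]. Our hardness result is a reduction from hypergraph vertex cover [14,15].

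## 3 Sequential Stopping Problem

We use the formulation of [1,2]. An example has a feature vector $x$ and a cost vector $c\in[0,1]^{S+1}$. The feature vector is divided into finitely many components, each a real vector of arbitrary length. Stage $j$ sees the components in a nonempty set $I_j$, its *view*. We denote their values by $x_j$.

A pipeline consists of measurable classifiers $f_j(x_j)$ for $j\in[S]=\{1,\dots,S\}$. It exits at the first stage $\tau$ with $f_\tau(x_\tau)<0$, or at $\tau=S+1$ if there is none. Its loss is $L=c_\tau$, and its risk is $\mathbf E[L]$. Let $R^*$ be the infimum of the risk over all pipelines. We write $e_j$ for the $j$-th unit cost vector and $z_+$ for $\max(z,0)$.

The stages forgotten at stage $j$ are
$$D_j=\{k<j: I_k\not\subseteq I_j\},\qquad D_{S+1}=[S].$$
A sequence $j_1<\dots<j_r$ is *forgetful* if $j_l\in D_{j_{l+1}}$ for every $l<r$. Let $Q$ be the number of forgetful sequences in $[S]$, including the empty one. Let $q_i$ be the number that start at $i$, and let $q=\max_i q_i$. Thus
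$$Q=1+\sum_{i=1}^S q_i\le 1+Sq. \tag{1}$$

Both numbers are easy to compute. For $j\le S+1$, let $b_j$ count the forgetful sequences that end at $j$. For a fixed starting stage $i$, let $a_j$ count those that run from $i$ to $j$, so that $a_j=0$ for $j<i$. Then
$$b_j=1+\sum_{k\in D_j}b_k,\qquad b_{S+1}=Q, \tag{2}$$
$$a_i=1,\qquad a_j=\sum_{k\in D_j}a_k\quad(j\ne i),\qquad a_{S+1}=q_i. \tag{3}$$

Our result on looseness holds for all views. The other results use some of the following conditions.

- **(A) Every stage sees something new.** If $k<j$, then $I_j\not\subseteq I_k$.
- **(B) Full recall is not regained.** For some $m\in[S]$, we have $D_j=\emptyset$ exactly when $j\le m$.
- **(C) Every stage has its own component.** For each $j$, some component lies in $I_l$ exactly when $I_j\subseteq I_l$.

Disjoint views and strictly increasing views satisfy all three. Section 6 gives more examples.

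## 4 Forgetful Hinge Loss

### 4.1 Loss Bound

Set $f_{S+1}=0$ and define
$$\bar L(f(x),c)=\sum_{j=1}^{S+1}c_j\Big(1-f_j(x_j)+\sum_{k\in D_j}f_k(x_k)\Big)_+ . \tag{4}$$
In words, the hinge for an exit involves the score of that stage and the scores of the stages it has forgotten. The loss is convex in the scores. It bounds $L$ because $f_\tau\le0$ and $f_k\ge0$ for $k<\tau$. For $S=1$ it is the cost-sensitive hinge loss.

A change of variables will be useful. Let $s_j=(b_j-f_j)/Q$, so that $s_{S+1}=1$. By (2),
$$\bar L=Q\,H(s,c),\qquad H(s,c)=\sum_{j=1}^{S+1}c_j\Big(s_j-\sum_{k\in D_j}s_k\Big)_+ . \tag{5}$$
Let $H^*$ be the infimum of $\mathbf E[H]$ over measurable functions $s_j(x_j)$ with $s_{S+1}=1$. Then $\inf_f\mathbf E[\bar L]=QH^*$.

### 4.2 Optimization

With linear or kernel classifiers and an $\ell_2$ regularizer, minimizing (4) on $N$ examples is a single convex quadratic program with $N(S+1)$ slack variables. With unrestricted classifiers, it is a linear program with one score for each stage and each distinct input to that stage.

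Under (B), we can improve the guarantee by moving the thresholds after training. Take $i=m$ in (3). Since $I_1\subseteq\dots\subseteq I_m$,
$$D_j\cap[m]\ne\emptyset\ \text{ implies }\ m\in D_j. \tag{6}$$
By induction, $a_j\ge1$ for all $j\ge m$.

We also have $q=q_m=a_{S+1}$. Indeed, if a forgetful sequence starts before $m$, then by (6) its first entry can be replaced by $m$. If it starts at $l>m$, it can be joined to a fixed forgetful sequence from $m$ to $l$. For each starting stage, these maps are injective.

Given scores $f$, define
$$y_j=\begin{cases}(s_1)_++\dots+(s_j)_+&\text{if } j\le m,\\ (s_j)_+/a_j&\text{if } m<j\le S.\end{cases}$$
Each $y_j$ is a function of $x_j$. For $t\ge0$, consider the pipeline that stops at the first stage with $y_j>t$. Denote its exit by $\tau_t$ and its risk by $R_t(f)$. At $t=0$ it simply stops at the first stage with $f_j<b_j$.

### 4.3 An Alternative Loss for Detection

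The experiments in [2] use accumulated feature costs plus misclassification penalties. After scaling, such *detection costs* have the form
$$c=d+\nu\,(1,\dots,1,0),\qquad 0\le d_1\le\dots\le d_{S+1},\quad \nu\ge0.$$
We fix the decomposition by taking $\nu=(c_S-c_{S+1})_+$.

Let $M_j$ be the set of stages $k\le j$ such that $I_k\not\subseteq I_l$ whenever $k<l\le j$. Let $\mu=\max_{j\le S}|M_j|$. For nonnegative scores $u_j(x_j)$, define the convex loss
$$\check L(u,c)=d_1+\sum_{j=1}^S(d_{j+1}-d_j)\Big(1-\sum_{k\in M_j}u_k\Big)_++\nu\max_{k\le S} u_k. \tag{7}$$
We will see that it has approximation ratio $\mu\le S$ on detection costs.

## 5 Performance Bounds

We compare our losses with all convex losses, including those that give each stage a vector of scores.

**Definition 1.** *A* convex surrogate *consists of convex sets $U_1,\dots,U_S$ in Euclidean spaces and a measurable function $\phi(u_1,\dots,u_S,c)\in[0,\infty)$ that is jointly convex in $u_j\in U_j$. Its scores are measurable functions $f_j(x_j)\in U_j$.*

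*It is a* convex bound *if there are maps $\psi_j:U_j\to\{\mathrm{stop},\mathrm{continue}\}$ such that $\phi(u,c)\ge c_j$ whenever the decisions $\psi_k(u_k)$ lead to exit $j$. Its* looseness *is the least $\rho$ such that $\inf_f\mathbf E[\phi]\le\rho R^*$ for every distribution.*

### 5.1 The Tightest Convex Bound

**Theorem 1.** *For any views, $\bar L$ has looseness $Q$, and every convex bound has looseness at least $Q$.*

By contrast, the ramp bound of catSVM has minimum risk $R^*$. We need two lemmas. The first gives the upper bound.

**Lemma 1.** *For every distribution, $H^*\le R^*$.*

*Proof.* Take any pipeline $f$. For $j\le S$, let $s_j=1$ if $f_j<0$ and $f_k\ge0$ for all $k<j$ outside $D_j$. Otherwise let $s_j=0$. Stage $j$ sees the inputs of all these classifiers, so $s_j$ is a function of $x_j$.

We have $s_j=0$ for $j<\tau$ and $s_\tau=1$. Hence the terms of $H$ up to $\tau$ sum to $c_\tau$. For $j>\tau$, either $\tau\in D_j$ or $s_j=0$, and in both cases the $j$-th term vanishes. Thus $H=c_\tau$. ∎

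The second lemma provides examples that a pipeline can exploit but a convex surrogate cannot. Fix $n\ge1$. A *configuration* is a tuple $A=(A_1,\dots,A_S)$ of subsets of $[n]$. We set $A_{S+1}=[n]$ and
$$\delta_j(A)=\frac1n\,\Big|A_j\setminus\bigcup_{k<j}A_k\Big| .$$
For $j\le S$, write $A\sim_jA'$ if a single permutation of $[n]$ maps $A_k$ to $A'_k$ for every $k$ with $I_k\subseteq I_j$.

**Lemma 2.** *There are finitely supported random feature vectors $X(A)$, one for each configuration, with the following properties.*

*(a) A single pipeline exits at $j$ with probability $\delta_j(A)$ on $X(A)$, for all $A$ and $j$.*

*(b) For any convex surrogate $\phi$ and scores $f$, there are scores $g$ that take a constant value $g(A)$ on each $X(A)$ and satisfy*
$$\phi(g(A),c)\le\mathbf E\big[\phi(f(X(A)),c)\big]\quad\text{for all }A,c.$$
*Moreover, $g_j(A)=g_j(A')$ whenever $A\sim_jA'$.*

*Proof.* Identify subsets of $[n]$ with vectors in $\mathbb F_2^n$. Consider arrays $x=(r_{kp})$ with one entry $r_{kp}\in\mathbb F_2^n$ for each $k\in[S]$ and $p\in I_k$. Component $p$ of the feature vector holds the entries with second index $p$. The array *encodes* $A$ if $\sum_{p\in I_k}r_{kp}=A_k$ for all $k$.

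Let $G$ be the finite group of maps $r_{kp}\mapsto\sigma r_{kp}+z_{kp}$, where $\sigma$ permutes $[n]$ and $\sum_{p\in I_k}z_{kp}=0$ for every $k$. These maps act on each component separately, so they also act on each $x_j$. For each $A$, fix an array $x$ that encodes it, and let $X(A)=\gamma x$ with $\gamma$ uniform in $G$.

The array $X(A)$ encodes $\sigma A$ for a uniform permutation $\sigma$. Stage $j$ can therefore compute $\sigma A_j$ and stop if this set contains $1$. Since $\sigma^{-1}(1)$ is uniform on $[n]$, this proves (a).

For (b), set $g_j(x_j)=|G|^{-1}\sum_{\gamma\in G} f_j(\gamma x_j)$ on these arrays, and $g_j=f_j$ elsewhere. On $X(A)$, the scores $g$ equal the constant $\mathbf E[f(X(A))]$. The stated inequality is Jensen's inequality.

Finally, suppose $A\sim_jA'$ through $\sigma$, and let $x=(r_{kp})$ and $x'=(r'_{kp})$ encode $A$ and $A'$. Put $z_{kp}=r'_{kp}-\sigma r_{kp}$ for $p\in I_k\cap I_j$. If $I_k\subseteq I_j$, these entries sum to zero. Otherwise, we choose the entries with $p\in I_k\setminus I_j$ to make the sum zero. The resulting $\gamma\in G$ maps $x_j$ to $x'_j$. Hence $g_j(A)=g_j(A')$. ∎

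*Proof of Theorem 1.* Lemma 1 and (5) give $\inf_f\mathbf E[\bar L]\le QR^*$.

Suppose a convex bound $\phi$ has looseness $\rho<Q$. Take $n=Q$, and let $\mathcal T$ be the finite set of pairs $(A,j)$ with $j\le S+1$ and $\delta_j(A)\le1/Q$. Define $v(f)\in\mathbb R^{\mathcal T}$ by
$$v_{A,j}(f)=\mathbf E\big[\phi(f(X(A)),e_j)\big].$$
Given a probability vector $w$ on $\mathcal T$, draw $(A,j)$ from $w$ and output the example $(X(A),e_j)$. By Lemma 2(a), this distribution has $R^*\le1/Q$. Therefore
$$\inf_f\, w\cdot v(f)\le\rho/Q<1\quad\text{for every }w. \tag{8}$$

The set $V=\{v: v\ge v(f)\text{ for some }f\}$ is convex. If it were disjoint from the open set where all coordinates are below one, a separating hyperplane would give a probability vector $w$ with $w\cdot v\ge1$ on $V$. This contradicts (8). So some $f$ has every $v_{A,j}(f)<1$.

Take the corresponding $g$ from Lemma 2(b), and consider the pipeline with decisions $\psi_k(g_k)$. For $(A,j)\in\mathcal T$ we have $\phi(g(A),e_j)<1$. Since $\phi$ is a bound,
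$$\text{the pipeline does not exit at $j$ on $A$ whenever }\delta_j(A)\le1/Q. \tag{9}$$

Call $A$ *small* if $|A_k|\le b_k$ for all $k$. Given a small $A$ and $j\le S+1$, Equation (2) lets us replace the sets $A_k$, $k\in D_j$, by sets of size at most $b_k$ that cover all but at most one element of $A_j$. The resulting configuration $A'$ is small and has $\delta_j(A')\le1/Q$. If $j\le S$, then also $A'\sim_jA$, because only forgotten sets were changed.

We show by induction on $j\le S$ that $\psi_j(g_j(A))=\mathrm{continue}$ for every small $A$. By the induction hypothesis, $A'$ reaches stage $j$. By (9), stage $j$ continues on $A'$. Since $g_j(A)=g_j(A')$, it continues on $A$ as well.

Every small configuration therefore exits at $S+1$. This includes the configuration $A'$ built for $j=S+1$, which contradicts (9). ∎

### 5.2 The Best Approximation Ratio

A loose bound might still lead to good decisions, and a surrogate need not be a bound at all. We now consider the risk of the trained pipeline.

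**Theorem 2.** *Assume (B). Let $f$ be any scores, and let $\epsilon=\mathbf E[\bar L(f)]-\inf_{f'}\mathbf E[\bar L(f')]$. For $0<\theta\le1/q$,*
$$\frac1\theta\int_0^\theta R_t(f)\,dt\le qR^*+\frac{\epsilon}{Q\theta}.$$
*If $\epsilon=0$, then $R_0(f)\le qR^*$.*

Taking $\theta=1/q$ shows that some threshold has risk at most $qR^*+\epsilon$. An exact minimizer needs no tuning.

*Proof.* We may assume $\epsilon<\infty$. Fix an example. For $0\le t\le1/q$, and with $y_0=0$, define
$$s_j(t)=\begin{cases}(y_j-t)_+-(y_{j-1}-t)_+&\text{if }j\le m,\\ (s_j-a_jt)_+&\text{if }m<j\le S+1.\end{cases}$$
These functions of $t$ are continuous, piecewise linear, nonnegative and nonincreasing. We have $s_{S+1}(t)=1-qt$. For $t<1/q$, the exit $\tau_t$ is the first index with $s_j(t)>0$. Also, $s_j(0)=(s_j)_+$, so $H(s(0),c)\le H(s,c)$ term by term.

We claim that, except at finitely many $t$,
$$\frac{d}{dt}H(s(t),c)\le-c_{\tau_t}. \tag{10}$$
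For $j\le m$, the $j$-th hinge equals $s_j(t)$. Its slope is $-1$ if $j=\tau_t$ and zero otherwise. In particular, the first $m$ coordinates fall at a total rate of at most one.

Now let $j>m$. If $s_j(t)=0$, the $j$-th hinge is zero from then on. Otherwise $s_j(t)$ falls at rate $a_j$. By (6) and (3), the sum $\sum_{k\in D_j}s_k(t)$ falls at rate at most $\sum_{k\in D_j}a_k=a_j$. So the hinge does not increase. If $j=\tau_t$, the sum is zero, and the hinge falls at rate $a_j\ge1$. This proves (10).

Integrating and taking expectations gives
$$\int_0^\theta R_t(f)\,dt\le H^*+\epsilon/Q-\mathbf E[H(s(\theta),c)].$$
For $\theta<1/q$, the vector $s(\theta)/(1-q\theta)$ is admissible in the definition of $H^*$. Since $H$ is positively homogeneous,
$$\mathbf E[H(s(\theta),c)]\ge(1-q\theta)H^*.$$
For $\theta=1/q$ this inequality is trivial. The integral is therefore at most $q\theta H^*+\epsilon/Q$, and Lemma 1 gives the first statement.

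For each example, $\tau_t=\tau_0$ for all sufficiently small $t>0$. By bounded convergence, $R_t\to R_0$ as $t\to0$. Letting $\theta\to0$ gives the second statement. ∎

No convex surrogate does better, even if its decision rules are fitted to the distribution and may use all the earlier scores.

**Theorem 3.** *Assume (A). There is a finitely supported distribution with the following property. For every convex surrogate $\phi$ and all scores $f$, there are scores $g$ with $\mathbf E[\phi(g)]\le\mathbf E[\phi(f)]$ such that every procedure whose $k$-th decision is a function of $g_1,\dots,g_k$ has positive risk at least $qR^*$.*

*Proof.* Choose $i$ with $q_i=q$, define $a_j$ by (3), and take $n=q$. Since $\sum_{k\le S}a_k=q$, we can partition $[n]$ into sets $B_1,\dots,B_S$ with $|B_k|=a_k$.

Let $A^{(i)}=A^{(S+1)}=B$. For every other $j$, obtain $A^{(j)}$ from $B$ by replacing $B_j$ with $\bigcup_{k\in D_j}B_k$, which also has size $a_j$. Draw $j$ uniformly from $[S+1]$ and output $(X(A^{(j)}),e_j)$. We have $\delta_i(A^{(i)})=1/q$, and $\delta_j(A^{(j)})=0$ for $j\ne i$. By Lemma 2(a),
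$$R^*\le\frac1{q(S+1)}.$$

We claim that $A^{(j)}\sim_kB$ for all $k\le\min(j,S)$. By (A), the relation $\sim_k$ involves only sets of index at most $k$. For $k<j$, these sets are unchanged. For $k=j$, they are the $j$-th set and the sets $B_l$ with $l<j$ and $l\notin D_j$. In both configurations they are pairwise disjoint and have the same sizes, which proves the claim.

Take $g$ from Lemma 2(b). Suppose the procedure exits at $j$ on the scores $g(B)$. It sees the same scores on $A^{(j)}$ up to that point, so it exits at $j$ there too and pays one. Its risk is at least $1/(S+1)$. ∎

Ordinary regularization can force these bad scores. Code each component by a one-hot vector, use RBF kernels, and add the squared norms of the classifiers to the surrogate risk. The group $G$ then acts by isometries, and the objective is invariant and strictly convex. Any minimizer $f$ therefore equals its own average $g$.

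Under (A) and (B), Theorems 2 and 3 show that the best ratio is exactly $q$. Under (A) alone, Theorems 1 and 3 and Equation (1) place it between $q$ and $1+Sq$.

### 5.3 Hardness

One might hope that a non-convex method has a better guarantee. We use the following theorem of Karthik and Minzer [14]: for every $k\ge4$ and $\eta>0$, it is NP-hard to approximate the minimum weight of a vertex cover in a weighted $k$-uniform hypergraph within a factor $k-\eta$. Under the Unique Games Conjecture, the same holds for $k=2,3$ [15].

**Theorem 4.** *Fix views that satisfy (A) and (C) and have $q\ge4$. For every $\eta>0$, it is NP-hard to approximate the minimum training loss within a factor $q-\eta$, for both linear and unrestricted classifiers. For $q=2,3$, the same holds under the Unique Games Conjecture.*

If (B) also holds, the linear program of Section 4.2 attains the factor $q$ for unrestricted classifiers. This is Theorem 2 applied to the empirical distribution.

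*Proof.* Take a $q$-uniform hypergraph on a vertex set $W$. Scale its weights $w_v$ so that their sum is less than one. Choose $i$ with $q_i=q$ and define $a_j$ by (3).

Consider tuples $A=(A_1,\dots,A_S)$ of subsets of $W$ with $|A_k|\le a_k$. The feature vector of $A$ holds the indicator of $A_k$ in the own component of stage $k$, and zeros elsewhere. By (A) and (C), these components are distinct, and stage $j$ sees exactly the sets $A_k$ with $k\le j$ and $k\notin D_j$. The training set contains

1. for each $v\in W$, the tuple with $A_i=\{v\}$ and all other sets empty, with cost $w_ve_i$;
2. for each $j\le S$, every tuple with $A_j\subseteq\bigcup_{k<j}A_k$, with cost $e_j$;
3. every tuple whose union is a hyperedge, with cost $e_{S+1}$.

There are $O(|W|^q)$ examples. If $T$ is a vertex cover, the linear classifiers $f_j=\frac12-|A_j\cap T|$ pay $w(T)$ in total on the first group and nothing on the others.

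Conversely, we turn any pipeline into a cover whose weight is at most its total loss. If the loss is at least one, take $W$. Otherwise the pipeline pays nothing on the second and third groups. Let $T$ be the set of vertices $v$ such that $f_i<0$ on the example for $v$ in the first group.

We show by induction on $j$ that $f_j\ge0$ on every tuple that avoids $T$. Suppose first that $j=i$ and $A_i=\{v\}$. The earlier sets are empty, so the claim follows from $v\notin T$. In all other cases, $|A_j|\le\sum_{k\in D_j}a_k$. Replace the sets $A_k$, $k\in D_j$, by subsets of $A_j$ of size at most $a_k$ that cover $A_j$. The new tuple avoids $T$ and appears in the second group with cost $e_j$. It reaches stage $j$ by the induction hypothesis, so $f_j\ge0$ on it. Stage $j$ cannot distinguish it from $A$, which completes the induction.

A hyperedge that avoids $T$ could be split into sets of sizes $a_1,\dots,a_S$. That tuple would pass every stage and cost one. So $T$ is a cover. On the first group, the stages before $i$ see only empty sets, so they continue. The total loss is therefore $w(T)$. ∎

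### 5.4 Detection Costs

For the costs used in the experiments of [2], the price is at most linear in $S$.

**Theorem 5.** *Suppose all cost vectors are detection costs. Then $\inf_u\mathbf E[\check L]\le R^*$. For any scores $u$, there is a $t\in[0,1/\mu]$ such that stopping at the first stage with $u_j>t$ has risk at most $\mu\,\mathbf E[\check L(u)]$. Under (A), the factor $\mu$ is optimal: Theorem 3 holds for detection costs with $\mu$ in place of $q$.*

*Proof.* The loss can be written as
$$c_\tau=d_1+\sum_{j=1}^S(d_{j+1}-d_j)\,I[\tau>j]+\nu\,I[\tau\le S]. \tag{11}$$
Given a pipeline, let $u_j=1$ if $f_k<0$ for some $k\le j$ with $I_k\subseteq I_j$, and let $u_j=0$ otherwise. If $\tau>j$, then $u_k=0$ for all $k\le j$. If $\tau\le j$, the largest $k\le j$ with $I_\tau\subseteq I_k$ lies in $M_j$ and has $u_k=1$. So (7) equals (11), which proves the first statement.

Now take any scores $u$, and draw $t$ uniformly from $[0,1/\mu]$. For each example,
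$$\Pr[\tau>j]=\Big(1-\mu\max_{k\le j}u_k\Big)_+\le\Big(1-\sum_{k\in M_j}u_k\Big)_+,\qquad \Pr[\tau\le S]\le\mu\max_ku_k.$$
Substituting into (11) and taking expectations proves the second statement.

For the third, choose $j$ with $|M_j|=\mu$ and take $n=\mu$. Let $A^+_k=\{1\}$ for $k\in M_j$, and let the sets $A^-_k$, $k\in M_j$, be distinct singletons. All other sets are empty. With equal probability, output $X(A^+)$ with cost $(1,\dots,1,0)$ or $X(A^-)$ with cost $c_k=I[k>j]$. Both are detection costs, and Lemma 2(a) gives $R^*\le1/(2\mu)$.

If $k\le j$, $l\in M_j$ and $I_l\subseteq I_k$, then $l=k$ by (A) and the definition of $M_j$. Hence $A^+\sim_kA^-$ for all $k\le j$. With the scores $g$ of Lemma 2(b), a procedure either stops both kinds of example by stage $j$ or passes both beyond it. Either way, its risk is at least $1/2$. ∎

## 6 Examples

Table 1 evaluates the counts for four kinds of pipeline. All four satisfy (A) and (B), so every entry is exact. The nested, alternating and disjoint views also satisfy (C).

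**Table 1.** The price of convexity for $S\ge2$ stages. Here $1\le w\le S$, and $F_1=F_2=1,F_3=2,\dots$ are the Fibonacci numbers.

| Views | $I_j$ | Looseness $Q$ | Ratio $q$ | Detection ratio $\mu$ |
|---|---|---|---|---|
| Nested | $[j]$ | $S+1$ | $1$ | $1$ |
| Two alternating observers | $\{k\in[j]: j-k\text{ even}\}$ | $F_{S+3}-1$ | $F_{S+1}$ | $2$ |
| Window of length $w$ | $\{k\in[j]: k>j-w\}$ | $(w+1)2^{S-w}$ | $2^{S-w}$ | $S-w+1$ |
| Disjoint | $\{j\}$ | $2^S$ | $2^{S-1}$ | $S$ |

For a window, a forgetful sequence contains at most one of the first $w$ stages and any subset of the others. Nested and disjoint views are the cases $w=S$ and $w=1$. For alternating observers, $D_j=D_{j-2}\cup\{j-1\}$ for $3\le j\le S$, so (2) and (3) become the Fibonacci recurrence.

It matters whether a stage forgets something, but not how much. Consecutive positions of a long window share nearly all their features. Yet once the window begins to slide, each further stage doubles the ratio, just as it does for disjoint views.

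## 7 Conclusion

We have determined the looseness of the best convex bound on the sequential stopping loss for every assignment of features to stages. For disjoint views it is $2^S$, so no other choice of convex bound removes the concern that motivated catSVM. On the other hand, one convex program has approximation ratio $2^{S-1}$ for these views. For $S\ge3$, no polynomial-time method improves on this unless P = NP.

The main limitation is that these are worst-case results. Comparison with $R^*$ also requires classifiers rich enough to nearly minimize the surrogate, and we have not tested the loss experimentally. The exact approximation ratio remains open when (A) or (B) fails.
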